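\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ev}{ev}
\begin{document}
\sloppy

\title{Bessmertny\u{\i} realizations without spurious poles, over commutative rings and with groups of symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the realization theorem of Elsinger, Orzel and Welters in three ways. First, over any field, each of the four kinds of Bessmertny\u{\i} realization (general, homogeneous, symmetric, homogeneous symmetric) can be chosen, whenever it exists, so that the inverted block of the pencil is singular only at the poles of the function. Second, we solve the four realization problems with a prescribed denominator over any commutative ring. Third, we replace transposition by a finite group acting through affine substitutions, automorphisms of the coefficients, constant changes of basis and transposition. Over any field we characterize the functions that have an equivariant realization. Over any commutative ring we characterize those that have one with a prescribed denominator, provided the non-transposing symmetries act tamely. For affine pencils over a field, this characterization fails whenever tameness does. For affine pencils over a field of characteristic zero, the group may also be infinite.
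\end{abstract}

\section{Introduction}\label{sec:intro}

Let $R$ be a nonzero commutative ring with identity, and let $z=(z_1,\ldots,z_n)$ be $n\geq1$ indeterminates. Put $\Lambda_1=Rz_1+\cdots+Rz_n$, $\Lambda=R+\Lambda_1$ and $\partial_i=\partial/\partial z_i$. Fix $q\in R[z]$ that is not a zero divisor, and put
\[
\cO=R[z][q^{-1}].
\]
If $q$ is homogeneous, then $\cO$ is graded and $\cO_d$ denotes its part of degree $d$. The letter $\FF$ always denotes a field.

\begin{Def}
A \textbf{pencil} is a matrix with entries in $\Lambda$. It is \textbf{homogeneous} if its entries lie in $\Lambda_1$. A \textbf{Bessmertny\u{\i} realization (BR)} of a matrix $F$ is a pencil $A=[A_{ij}]_{i,j=1,2}$, with $A_{22}$ square and $\det A_{22}$ not a zero divisor, such that
\[
F=A/A_{22}=A_{11}-A_{12}A_{22}^{-1}A_{21}.
\]
It is an \textbf{hBR}, an \textbf{SBR} or an \textbf{hSBR} if $A$ is homogeneous, symmetric, or both. We call $A_{22}$ the \textbf{pivot block}; it may be empty, and then its determinant is $1$. The realization is \textbf{$q$-regular}, with \textbf{exponent} $N\geq0$, if $\det A_{22}\in R^\times q^N$.
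\end{Def}

Elsinger, Orzel and Welters \cite[Theorem 1.1]{EOW} determined, over every field, which rational matrices have each kind of realization. Their theorem does not control the zeros of $\det A_{22}$. A zero that is not a pole of $F$ is a \emph{spurious pole}: the function is defined there, but the formula realizing it is not. If $q$ is the least common denominator of $F$, a $q$-regular realization has no spurious poles. Our first result is the following.

\begin{theorem}\label{thm:A}
Let $F\in\cO^{k\times k}$. In {\upshape(b)} and {\upshape(d)}, assume that $q$ is homogeneous of positive degree. Then:
\begin{itemize}
\item[{\upshape(a)}] $F$ has a $q$-regular BR.
\item[{\upshape(b)}] $F$ has a $q$-regular hBR if and only if $F\in\cO_1^{k\times k}$.
\item[{\upshape(c)}] $F$ has a $q$-regular SBR if and only if $F^T=F$ and
\begin{equation}\label{eq:hess}
\partial_i\partial_jF_{ll}\in2\cO\quad\text{for all }i,j,l.
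\end{equation}
\item[{\upshape(d)}] $F$ has a $q$-regular hSBR if and only if $F\in\cO_1^{k\times k}$, $F^T=F$ and \eqref{eq:hess} holds.
\item[{\upshape(e)}] If $R$ is a field and $qF$ is polynomial, one can take the exponent $k$ in {\upshape(a)} and $2k$ in {\upshape(c)}.
\end{itemize}
\end{theorem}

Over a field, \eqref{eq:hess} is automatic unless the characteristic is $2$. In that case it is equivalent to the span condition of \cite{EOW}, by \cite[Lemma 2 and Corollary 2]{SBW}. Thus, under exactly the hypotheses of \cite[Theorem 1.1]{EOW}, each realization can be chosen without spurious poles. (A homogeneous $F$ of degree one with constant denominator is already a pencil.)

We next pass from transposition to general symmetries. Let a group $G$ act on $R[z]$ by ring automorphisms that preserve $R$ and $\Lambda$. Whenever $\cO$ is involved, we assume $gq\in R^\times q$ for all $g\in G$, so that $G$ acts on $\cO$. The \emph{homogeneous setting} is the one in which $G$ preserves $\Lambda_1$ and $q$ is homogeneous of positive degree. Fix a homomorphism $G\to\{\pm1\}$ with kernel $G_+$. Elements of $G_+$ are called \emph{even} and the others \emph{odd}. The odd elements will transpose matrices.

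\begin{Def}
A \textbf{$G$-pair} is a direct sum $V=V_+\oplus V_-$ of free $R$-modules of finite rank, with an additive action of $G$ satisfying $g(rv)=g(r)gv$, in which even elements preserve the two summands and odd elements interchange them. A \textbf{matrix function} on $V$ is an $R$-bilinear map $F$ from $V_+\times V_-$ to $\cO$ (or to $\FF(z)$, if $R=\FF$). We allow its two arguments to be written in either order, and let $G$ act by
\[
(gF)(gu,gv)=g\bigl(F(u,v)\bigr).
\]
A \textbf{$G$-BR} of $F$ consists of a $G$-pair $W$ and a $G$-invariant pencil $A$ on $V\oplus W$ that is a BR of $F$ with pivot block $A|_{W_+\times W_-}$. It is a \textbf{$G$-hBR} if $A$ is homogeneous.
\end{Def}

In bases, $gF=C_g\,g(F)\,D_g$ for even $g$ and $gF=C_g\,g(F)^TD_g$ for odd $g$, where $g(F)$ is taken entrywise and $C_g,D_g$ are constant invertible matrices. The \emph{standard pair} has $V_+=V_-=R^k$ and $C_g=D_g=I$.

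Let $K$ be the normal subgroup of even elements that act trivially on $R[z]$. For finite $G$, we say that $G_+$ is \textbf{tame} on $\cO$ if
\begin{equation}\label{eq:tame}
\sum_{\gamma\in G_+/K}\gamma t=1\quad\text{for some }t\in\cO.
\end{equation}
This holds, for instance, if $[G_+:K]$ is invertible in $\cO$. An odd element $g$ with $g^2\in K$ is a \textbf{transposing involution}. For such $g$ put $H_g=K\cup gK$, and let $\cQ_g$ be the set of finite sums
\begin{equation}\label{eq:Q}
E+gE+\sum_jx_j\,g(x_j)\,L_j,
\end{equation}
where $E$ is a $K$-invariant matrix function on $V$ over $\cO$, $x_j\in\cO$, and each $L_j$ is an $H_g$-invariant pencil on $V$. Finally, let $\cT_g$ be the set of all $B+gB$ with $B$ constant and $K$-invariant.

\begin{theorem}\label{thm:B}
Let $G$ be finite, let $G_+$ be tame on $\cO$, and let $F$ be a matrix function over $\cO$ on a $G$-pair. Then:
\begin{itemize}
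\item[{\upshape(a)}] $F$ has a $q$-regular $G$-BR if and only if $F$ is $G$-invariant and $F\in\cQ_g$ for every transposing involution $g$.
\item[{\upshape(b)}] In the homogeneous setting, $F$ has a $q$-regular $G$-hBR if and only if it satisfies the conditions in {\upshape(a)} and is homogeneous of degree one.
\item[{\upshape(c)}] Let $F$ be $G$-invariant and $g$ a transposing involution. If $s+gs=1$ for some $s\in\cO$, then $F\in\cQ_g$. If $g$ acts trivially on $R[z]$, then $F\in\cQ_g$ if and only if every $\partial_i\partial_jF$ lies in the $\cO$-span of $\cT_g$.
\end{itemize}
\end{theorem}

Over a field we can say more. Let $G$ be finite and $p=\operatorname{char}(\FF)$. The \textbf{wild locus} $Z$ is the set of $a\in\overline{\FF}{}^{\,n}$ for which some element $\gamma$ of order $p$ in $G_+/K$ satisfies $(\gamma f)(a)=f(a)$ for all $f\in\FF[z]$. It is empty if $p=0$.

\begin{theorem}\label{thm:C}
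Let $R=\FF$.
\begin{itemize}
\item[{\upshape(a)}] Let $G$ be finite. A rational matrix function $F$ on a $G$-pair has a $G$-BR if and only if {\upshape(i)} $F$ is $G$-invariant, and {\upshape(ii)} if $\operatorname{char}(\FF)=2$ and an odd element $g$ acts trivially on $\FF[z]$, then every $\partial_i\partial_jF$ lies in the $\FF(z)$-span of $\cT_g$. If $G$ preserves $\Lambda_1$, then $F$ has a $G$-hBR if and only if, in addition, it is homogeneous of degree one.
\item[{\upshape(b)}] Let $G$ be finite. Then $G_+$ is tame on $\cO$ if and only if $q$ vanishes on $Z$. There is a polynomial matrix on a standard pair that satisfies the conditions in Theorem \ref{thm:B}{\upshape(a)} and has a $G$-BR, but for which $\det A_{22}$ vanishes on $Z$ in every $G$-BR. Hence the conclusion of Theorem \ref{thm:B}{\upshape(a)} fails whenever $G_+$ is not tame on $\cO$.
\item[{\upshape(c)}] Let $\operatorname{char}(\FF)=0$ and let $G$ be any group. A $G$-invariant $k\times k$ rational matrix function with least common denominator $q$ has a $q$-regular $G$-BR, with exponent $k$ if $G=G_+$ and $2k$ otherwise.
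\end{itemize}
\end{theorem}

When $G_+$ is not tame on $\cO$, we do not determine which individual functions have a $q$-regular $G$-BR. Nor do we treat homogeneous pencils for infinite groups. The following examples are justified in Sec.\ \ref{sec:examples}.

\begin{Ex}\label{ex:Z}
Over $\ZZ$, the matrix $[z_1z_2]$ has a $q$-regular SBR if and only if all coefficients of $q$ are even.
\end{Ex}

\begin{Ex}\label{ex:herm}
Let $x\mapsto\bar x$ be an involution of $R[z]$ preserving $R$, $\Lambda$ and $R^\times q$. It may, for example, conjugate coefficients, change signs of variables, or interchange variables. A matrix $F=\bar F^T$ over $\cO$ has a $q$-regular BR with $A=\bar A^T$ if and only if each diagonal entry has the form $y+\bar y+\sum_jx_j\bar x_j\ell_j$, with $y,x_j\in\cO$ and $\ell_j=\bar\ell_j\in\Lambda$.
\end{Ex}

\begin{Ex}\label{ex:two}
Let $\operatorname{char}(\FF)=2$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The matrix $F=z_1z_2J$ has the commuting symmetries $F=F^T$ and $F=JFJ$. It has an equivariant realization for each of them, but none for the group they generate.
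\end{Ex}

\begin{Ex}\label{ex:swap}
Let $\operatorname{char}(\FF)=2$, $n=2$, and let $G=G_+$ be the group of order two interchanging $z_1$ and $z_2$. The polynomial $[z_1z_2]$ on the standard pair has a $G$-BR, and every such realization has spurious poles along the whole line $z_1=z_2$.
\end{Ex}

\begin{Ex}\label{ex:exp}
The exponents in Theorem \ref{thm:A}(e) cannot be lowered in general. Over $\mathbb R$, with $q=z_1$, a $q$-regular BR of $(z_2/z_1)I_k$ has $N\geq k$, and a $q$-regular SBR has $N\geq2k$. In the homogeneous case there is no bound in terms of $k$ and $\deg q$: for $q=z_1^2+\cdots+z_n^2$ with $n\geq2$, every real $q$-regular hBR of $[z_1^3/q]$ has $N\geq2^{n/2-2}$.
\end{Ex}

The realization theorem over $\mathbb C$ is due to Bessmertny\u{\i} \cite{Be}; see also \cite{StW}. After its extension to all fields in \cite{EOW}, Sinha Babu and Welters \cite{SBW} gave a short proof of the characteristic two case by differentiation. Condition \eqref{eq:hess} and Theorem \ref{thm:B}(c) extend their criterion. The sets $\cQ_g$ are modelled on the ample subspaces in \cite[Sec.\ 4]{EOW} and on Bak's form parameters \cite{Bak}. Theorem \ref{thm:A}(a) is a standard consequence of linearization and is included for completeness. A Cohen--Macaulay criterion for realizations by polynomial matrices with a prescribed determinant appears in \cite[Sec.\ 16]{Sh}; those matrices need not be homogeneous or linear.

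The homogeneous statements need a different tool. In \cite{EOW,SBW} one homogenizes an affine pencil with respect to $z_n$. This makes the pivot block singular on $z_n=0$ unless its determinant has full degree. A homogeneous $q$-regular realization must instead exhibit a power of $q$ as a determinant of linear forms. Such determinants come from the generalized Clifford algebra construction of Backelin, Herzog, Sanders and Ulrich \cite{BHS,HUB}, which descends to $\ZZ$ as in Hochster's notes \cite{Ho}. Lemma \ref{lem:clifford} uses their construction, arranged so that the inverse matrix produces every numerator.

For symmetries other than transposition, the closest work is that of Baran, Pikul, Woerdeman and Wojtylak \cite{BPWW}. They realize bivariate Schur and Herglotz functions over $\mathbb R$ and $\mathbb C$ equivariantly for the interchange of the two variables, with positivity conditions that we do not consider. Our transfer lemma is the usual induction construction, of which their averaging is a case. Equivariant determinantal representations were studied by Landsberg and Ressayre \cite{LR}. Condition \eqref{eq:tame} is the classical trace criterion for tame ramification; see \cite{CEPT}. The proof of Theorem \ref{thm:C}(c) uses the familiar device of lifting to noncommuting variables, as in \cite{HMV}.

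Sec.\ \ref{sec:algebra} contains the constructions and proves sufficiency in Theorem \ref{thm:B}(a) and (b). Sec.\ \ref{sec:obstructions} develops the two obstructions, coming from transposing involutions and from wild fixed points. Sec.\ \ref{sec:zero} treats arbitrary groups in characteristic zero. In Sec.\ \ref{sec:completing} we finish the proofs and justify the examples.

\section{Schur complement algebra with symmetries}\label{sec:algebra}

Fix a $G$-pair $V$. For a subgroup $H\leq G$, let $\cR_H$ be the set of matrix functions on $V$ with a $q$-regular $H$-BR. In the homogeneous setting, let $\cR_H^h$ be the set of those with a $q$-regular $H$-hBR. Matrix functions are extended $\cO$-bilinearly when needed, and $\cB$ denotes the $R$-module of constant ones.

The ring $\cO$ is flat over $R$, being a localization of $R[z]$. Hence, if a finite group $H$ acts trivially on $\cO$ and linearly on an $R$-module $M$, then
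\begin{equation}\label{eq:flat}
(\cO\otimes_RM)^H=\cO\otimes_RM^H.
\end{equation}

\subsection{Sums and transfers}

\begin{lemma}\label{lem:X}
Let $A$ be a pencil on $V\oplus W$ with $A_{22}$ invertible over $\cO$. For each $v\in V_\pm$ there is a unique $Xv\in v+\cO\otimes W_\pm$ with $A(Xv,W_\mp)=0$, and
\[
(A/A_{22})(u,v)=A(Xu,Xv)=A(u,Xv)=A(Xu,v).
\]
If $A$ is $G$-invariant, then $X$ commutes with $G$ and $A/A_{22}$ is $G$-invariant. If $A$ and $q$ are homogeneous, then $A/A_{22}$ is homogeneous of degree one.
\end{lemma}
\begin{proof}
In bases, $Xv=(v,-A_{22}^{-1}A_{21}v)$ for $v\in V_-$, and the transposed formula holds on $V_+$. This gives the displayed identities and the last claim. If $A$ is invariant, then $gXv$ has the properties that define $Xgv$, so the two agree.
\end{proof}

\begin{lemma}\label{lem:transfer}
The set $\cR_H$ is closed under addition. If $H$ has finite index in $G$ and $F\in\cR_H$, then
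\[
\Tr_H^GF:=\sum_{\gamma\in G/H}\gamma F\in\cR_G,
\]
and the exponent is multiplied by $[G:H]$. The same statements hold for $\cR^h$.
\end{lemma}
\begin{proof}
Given realizations on $V\oplus W$ and $V\oplus W'$, extend both by zero to $V\oplus W\oplus W'$ and add them. The new pivot block is block diagonal, so the Schur complements add and the pivot determinants multiply.

Now let $A$ be an $H$-BR of $F$ on $V\oplus W$. Form the induced module
\[
\widetilde W=\ZZ[G]\otimes_{\ZZ[H]}W=\bigoplus_{\gamma\in G/H}\gamma W,
\qquad r\cdot\gamma w=\gamma\bigl(\gamma^{-1}(r)w\bigr).
\]
Put $(\gamma W)_\pm=\gamma W_\pm$ for even $\gamma$, and $(\gamma W)_\pm=\gamma W_\mp$ for odd $\gamma$. Then $\widetilde W$ is a $G$-pair. Define a pencil $\gamma A$ on $V\oplus\gamma W$ by $(\gamma A)(\gamma y,\gamma y')=\gamma(A(y,y'))$. It depends only on the coset $\gamma H$, its Schur complement is $\gamma F$, and its pivot determinant is $\gamma(\det A_{22})$ up to a unit of $R$. The sum of the $\gamma A$, formed as in the first paragraph, is $G$-invariant and realizes $\Tr_H^GF$. Since $\gamma q\in R^\times q$, it is $q$-regular with the stated exponent. Both constructions preserve homogeneity.
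\end{proof}

\subsection{Linear systems with prescribed determinant}

\begin{lemma}\label{lem:clifford}
Let $f,h\in R[z]$ be forms of degree $d\geq2$. There are a square homogeneous pencil $M$, a column $b$ with entries in $\Lambda_1$, a constant row $c$ and an integer $N\geq1$ such that
\[
M^d=hI,\qquad\det M=\pm h^N,\qquad cM^{d-1}b=f.
\]
\end{lemma}
\begin{proof}
Let $\mu_1,\ldots,\mu_s$ be all the monomials of degree $d-1$. We first treat $h_0=\sum_jy_j\mu_j$, with new indeterminates $y_j$, over the ring $\ZZ[\zeta][z,y]$, where $\zeta=e^{2\pi i/d}$. Write $\mu_j=\ell_{j,1}\cdots\ell_{j,d-1}$ as a product of variables, and put $\ell_{j,0}=y_j$. On the free module with basis $e_a$, $a\in(\ZZ/d)^s$, define
\[
M_je_a=\zeta^{a_1+\cdots+a_{j-1}}\,\ell_{j,a_j}\,e_{a+\delta_j},
\]
where $\delta_j$ is the $j$th unit vector. Then $M_j^d=y_j\mu_jI$, and $M_jM_i=\zeta M_iM_j$ for $i<j$. By the quantum binomial theorem, $YX=\zeta XY$ implies $(X+Y)^d=X^d+Y^d$. Induction on the number of summands shows that $M=\sum_jM_j$ satisfies $M^d=h_0I$.

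The only way to go from $\delta_j$ to $0$ in $(\ZZ/d)^s$ by adding $d-1$ unit vectors is to add $\delta_j$ each time. Along this path all the powers of $\zeta$ equal $1$. So the coefficient of $e_0$ in $M^{d-1}e_{\delta_j}$ is $\mu_j$.

Now regard $M$ as a matrix over $\ZZ[z,y]$, using the basis $\zeta^re_a$, $0\leq r<\varphi(d)$. Its size is $m=\varphi(d)d^s$, its entries are linear forms, and both conclusions above persist. From $(\det M)^d=h_0^m$ we see that $\det M/h_0^{m/d}$ is a root of unity in $\mathbb Q(z,y)$, hence is $\pm1$.

Finally, write $h=\sum_jh_j\mu_j$ and $f=\sum_jf_j\mu_j$ with $h_j,f_j\in\Lambda_1$. Map $\ZZ[z,y]$ to $R[z]$ by $y_j\mapsto h_j$. Take $b=\sum_jf_je_{\delta_j}$, and let $c$ extract the coefficient of $e_0$.
\end{proof}

\begin{lemma}\label{lem:system}
Every $x\in\cO$ can be written as $x=cM^{-1}b$, where $M$ is a square pencil with $\det M=\pm q^N$, $b$ is a column over $\Lambda$, and $c$ is a constant row. If $q$ is homogeneous of positive degree and $x\in\cO_0$, then $M$ and $b$ can be chosen homogeneous.
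\end{lemma}
\begin{proof}
Write $x=f/h$ with $h$ a power of $q$. In the homogeneous case, we may take $f$ and $h$ to be forms of the same degree $d\geq2$. Lemma \ref{lem:clifford} then gives $M^{-1}=M^{d-1}/h$ and $cM^{-1}b=f/h$. In general, homogenize $f$ and $h$ to a common degree $d\geq2$ with a new variable $z_0$, apply Lemma \ref{lem:clifford}, and set $z_0=1$.
\end{proof}

\subsection{Products}

\begin{lemma}\label{lem:product}
Let $x,y\in\cO$ and let $L$ be a $K$-invariant pencil on $V$. Then $xyL\in\cR_K$. If $g$ is a transposing involution and $L$ is $H_g$-invariant, then $x\,g(x)L\in\cR_{H_g}$. In the homogeneous setting the same holds for $\cR^h$, provided $x,y\in\cO_0$ and $L$ is homogeneous.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:system}, write $x=cM^{-1}b$ and $y=c'M'^{-1}b'$, with $M,M'$ of sizes $m,m'$. Put
\[
W_+=V_+^m\oplus(V_-^*)^{m'},\qquad W_-=V_-^{m'}\oplus(V_+^*)^m.
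\]
For $(u,\xi,\lambda')\in V_+\oplus W_+$ and $(v,\xi',\lambda)\in V_-\oplus W_-$, define
\begin{equation}\label{eq:lagrange}
A\bigl((u,\xi,\lambda'),(v,\xi',\lambda)\bigr)
=L(c\xi,c'\xi')+\langle\lambda,M\xi-bu\rangle+\langle\lambda',M'\xi'-b'v\rangle.
\end{equation}
Here $c\xi=\sum_ic_i\xi_i$, $bu=(b_iu)_i$, and the brackets are the duality pairings. This is a pencil, and it is homogeneous if $L,M,M',b,b'$ are. Its pivot block is
\[
\begin{bmatrix}c^Tc'\otimes L&M^T\otimes I\\M'\otimes I&0\end{bmatrix},
\]
whose determinant is $\pm(\det M)^{\operatorname{rank}V_+}(\det M')^{\operatorname{rank}V_-}$. In the notation of Lemma \ref{lem:X}, orthogonality to all $\lambda$ forces $Xu$ to have $\xi=M^{-1}bu$. Likewise $Xv$ has $\xi'=M'^{-1}b'v$. Hence
\[
A(Xu,Xv)=L(xu,yv)=xyL(u,v).
\]

Let $G$ act on $V^*$ by $(\gamma\lambda)(\gamma w)=\gamma(\lambda(w))$, and let $K$ act on $W$ componentwise. Since $K$ acts trivially on $R[z]$, each term of \eqref{eq:lagrange} is $K$-invariant. This proves the first claim.

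For the second, take $y=g(x)$ and $(c',M',b')=(g(c),g(M),g(b))$. Then $m'=m$, and the componentwise action of $H_g$ makes $W$ an $H_g$-pair. Every odd element of $H_g$ acts on $R[z]$ as the involution $g$, so it interchanges $(c,M,b)$ and $(c',M',b')$. It therefore fixes the first term of \eqref{eq:lagrange} and interchanges the other two. Thus $A$ is $H_g$-invariant. It is $q$-regular because $\det M'=g(\det M)$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $G$ be finite. Every $K$-invariant matrix function over $\cO$ lies in $\cR_K$, and $\cQ_g\subseteq\cR_{H_g}$ for every transposing involution $g$. In the homogeneous setting, the functions of degree one in these two sets lie in $\cR_K^h$ and $\cR_{H_g}^h$, respectively.
\end{lemma}
\begin{proof}
By \eqref{eq:flat}, a $K$-invariant function is a sum of terms $xB$ with $x\in\cO$ and $B\in\cB^K$. If it has degree one, then it is a sum of terms $x\,(z_iB)$ with $x\in\cO_0$, because $\cO_1=\sum_iz_i\cO_0$. So Lemma \ref{lem:product} with $y=1$ and Lemma \ref{lem:transfer} prove the claims about $K$. In \eqref{eq:Q} we have $E+gE=\Tr_K^{H_g}E$, and the same lemmas give $\cQ_g\subseteq\cR_{H_g}$.

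It remains to treat an element of $\cQ_g$ of degree one. For $H_g$-invariant $L$,
\[
(x+y)g(x+y)L=x\,g(x)L+y\,g(y)L+\Tr_K^{H_g}\bigl(x\,g(y)L\bigr).
\]
We may therefore assume in \eqref{eq:Q} that each $x_j$ is homogeneous, and that each $L_j$ is either constant or a homogeneous pencil. Take the component of degree one. The term $x_jg(x_j)L_j$ has degree $2\deg x_j$ or $2\deg x_j+1$. It survives only if $x_j\in\cO_0$ and $L_j$ is a homogeneous pencil. The homogeneous versions of the two lemmas now apply.
\end{proof}

\subsection{On the proof of Theorem \ref{thm:B}}\label{sec:suff}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:B}{\upshape(a)} and {\upshape(b)}]
Let $F$ satisfy the conditions, and choose $t$ as in \eqref{eq:tame}. For (b), replace $t$ by its component of degree zero. If $G=G_+$, then $F=\Tr_K^G(tF)$, and Lemmas \ref{lem:small} and \ref{lem:transfer} finish the proof.

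Suppose that $G$ has odd elements. Applying one of them to \eqref{eq:tame} shows that the sum of $\beta t$ over the odd $\beta\in G/K$ is also $1$. Multiplying the two identities gives
\[
1=\sum_{\{\alpha,\beta\}}\alpha(t)\beta(t),
\]
where the sum is over the subsets of $G/K$ consisting of one even element $\alpha$ and one odd element $\beta$. The group $G$ permutes these subsets by left multiplication. Choose one subset from each orbit, and denote its stabilizer by $H_{\alpha\beta}$. Since $F$ is invariant,
\begin{equation}\label{eq:partition}
F=\sum_{\text{orbits}}\Tr_{H_{\alpha\beta}}^G\bigl(\alpha(t)\beta(t)F\bigr).
\end{equation}

An even element of $H_{\alpha\beta}$ fixes $\alpha$, so $H_{\alpha\beta}\cap G_+=K$. There are two cases. If $H_{\alpha\beta}=K$, then $\alpha(t)\beta(t)F$ is $K$-invariant. Otherwise $H_{\alpha\beta}=H_g$ for a transposing involution $g$ with $\beta=g\alpha$. Then $\alpha(t)\beta(t)=x\,g(x)$ for $x=\alpha(t)$. By \eqref{eq:Q}, multiplication by $x\,g(x)$ preserves $\cQ_g$, so $\alpha(t)\beta(t)F\in\cQ_g$.

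In both cases Lemma \ref{lem:small} gives $\alpha(t)\beta(t)F\in\cR_{H_{\alpha\beta}}$. In (b) this function has degree one, so it lies in $\cR^h_{H_{\alpha\beta}}$. Now apply Lemma \ref{lem:transfer} to \eqref{eq:partition}.
\end{proof}

\section{Obstructions to equivariant realizations}\label{sec:obstructions}

In this section $G$ is finite, and tameness is not assumed.

\subsection{Transposing involutions}

\begin{lemma}\label{lem:necessary}
If $F$ has a $G$-BR whose pivot block is invertible over $\cO$, then $F\in\cQ_g$ for every transposing involution $g$.
\end{lemma}
\begin{proof}
Let $X$ be as in Lemma \ref{lem:X}. Its restriction to $V_+$ is a $K$-invariant element of $\cO\otimes\Hom_R(V_+,V_+\oplus W_+)$. By \eqref{eq:flat}, it equals $\sum_ix_iC_i$ with $x_i\in\cO$ and constant maps $C_i$ that commute with $K$. Since $X$ commutes with $g$, its restriction to $V_-$ is $\sum_jg(x_j)\,gC_jg^{-1}$. Thus
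\[
F=\sum_{i,j}x_i\,g(x_j)L_{ij},\qquad L_{ij}(u,v)=A(C_iu,\,gC_jg^{-1}v).
\]
Each $L_{ij}$ is a $K$-invariant pencil, because $K$ is normal. As $g^2\in K$ commutes with $C_j$,
\[
(gL_{ij})(gu,gv)=A(gC_iu,\,g^2C_jg^{-1}v)=A(C_jgv,\,gC_iu)=L_{ji}(gv,gu).
\]
That is, $gL_{ij}=L_{ji}$. So each $L_{ii}$ is $H_g$-invariant, and the terms with $i\neq j$ add up to $E+gE$, where $E=\sum_{i<j}x_ig(x_j)L_{ij}$.
\end{proof}

\begin{lemma}\label{lem:derivative}
Let $g$ be an odd element that acts trivially on $R[z]$, and let $F$ be an $H_g$-invariant matrix function over $\cO$. Then $F\in\cQ_g$ if and only if every $\partial_i\partial_jF$ lies in the $\cO$-span of $\cT_g$.
\end{lemma}
\begin{proof}
Put $\cS=\cB^{H_g}$. Then $2\cS\subseteq\cT_g\subseteq\cS$, so $\overline{\cS}=\cS/\cT_g$ is killed by $2$. By flatness, the $H_g$-invariant functions form $\cO\otimes\cS$, the $H_g$-invariant pencils form $\Lambda\otimes\cS$, and the functions $E+gE$ in \eqref{eq:Q} form $\cO\otimes\cT_g$. Let $\bar F$ be the image of $F$ in $\cO\otimes\overline{\cS}$. On this module each $\partial_i$ commutes with multiplication by squares.

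If $F\in\cQ_g$, then $\bar F$ is a sum of terms $x^2\bar L$ with $L$ a pencil, so $\partial_i\partial_j\bar F=0$.

Conversely, suppose that all $\partial_i\partial_j\bar F$ vanish. For some $e$, the element $q^{2e}\bar F$ is the image of a polynomial $P=\sum_\nu z^\nu\bar S_\nu\in R[z]\otimes\overline{\cS}$. The second derivatives of $P$ vanish after inverting $q$. Multiplying $P$ by an even power of $q$ and increasing $e$, we may assume that they vanish already in $R[z]\otimes\overline{\cS}$. Then $\nu_i\nu_j\bar S_\nu=0$ for $i\neq j$, so $\bar S_\nu=0$ whenever two entries of $\nu$ are odd. Each remaining monomial is $\mu^2\ell$, with $\mu$ a monomial and $\ell\in\{1,z_1,\ldots,z_n\}$. Hence $\bar F$ is a sum of terms $(\mu/q^e)^2\,\ell\bar S_\nu$. Lifting the $\bar S_\nu$ to $\cS$ shows that $F\in\cQ_g$.
\end{proof}

\subsection{Wild fixed points}

Here $R=\FF$ and $p=\operatorname{char}(\FF)$. We use Dedekind's lemma: distinct homomorphisms from a ring to a field are linearly independent. The first result is standard, and we include its proof.

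\begin{lemma}\label{lem:tame}
The group $G_+$ is tame on $\cO$ if and only if $q$ vanishes on $Z$.
\end{lemma}
\begin{proof}
Put $\Gamma=G_+/K$ and $\Tr=\sum_{\gamma\in\Gamma}\gamma$. For $a\in\overline{\FF}{}^{\,n}$ with $q(a)\neq0$, let $\ev_a:\cO\to\overline{\FF}$ be evaluation at $a$, and put $\Gamma_a=\{\gamma:\ev_a\circ\gamma=\ev_a\}$. Then $\ev_a\circ\Tr$ is $|\Gamma_a|$ times a sum of distinct ring homomorphisms. By Dedekind's lemma it is zero exactly when $|\Gamma_a|=0$ in $\FF$, that is, when $a\in Z$. In particular, \eqref{eq:tame} forces $q$ to vanish on $Z$.

Conversely, if $q$ vanishes on $Z$, the Nullstellensatz gives $1=\sum_ix_i\Tr(y_i)$ with $x_i,y_i\in\cO$. The form $\prod_{\gamma\in\Gamma}\sum_i\gamma(x_i)T_i$ has positive degree and invariant coefficients, and it takes the value $1$ at $T_i=\Tr(y_i)$. So $1=\sum_ic_i\Tr(y_i)$ with invariant $c_i$, and $t=\sum_ic_iy_i$ satisfies \eqref{eq:tame}.
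\end{proof}

\begin{lemma}\label{lem:line}
Let $A$ be a $G$-BR of a polynomial matrix $F$ on a standard pair. If $\det A_{22}(a)\neq0$ at a point $a\in Z$, then $F$ is constant on a line through $a$ that is contained in $Z$.
\end{lemma}
\begin{proof}
Choose $g\in G_+$, of order $p$ modulo $K$, with $(gf)(a)=f(a)$ for all $f\in\FF[z]$. Taking $f$ constant shows that $g$ is $\FF$-linear. It therefore acts trivially on $V$, and we may extend scalars to $\overline{\FF}$. We have $gf=f\circ\sigma$ for an affine map $\sigma(a+b)=a+Sb$, where $S\neq I$ and $(S-I)^p=0$. Choose $b$ such that $c=Sb-b$ is nonzero and $Sc=c$. Then $\sigma$ fixes each point $x=a+\tau c$, so this line lies in $Z$. For all but finitely many $\tau$ we have $\det A_{22}(x)\neq0$; fix such a $\tau$.

Invariance of $A$ says that, at every point $w$,
\begin{equation}\label{eq:inv}
A(w)(gy,gy')=A(\sigma w)(y,y').
\end{equation}
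For $u\in V_+$ and $v\in V_-$, let $\eta$ be the value of $Xu$ at $a$, and let $\xi$ be the value of $Xv$ at $x$. The forms $A(a)$ and $A(x)$ are $g$-invariant by \eqref{eq:inv}, and $g$ fixes $u$ and $v$. The uniqueness in Lemma \ref{lem:X}, applied at these two points, gives $g\eta=\eta$ and $g\xi=\xi$. Also,
\[
A(a)(\eta,\xi)=F(a)(u,v),\qquad A(x)(\eta,\xi)=F(x)(u,v).
\]
Indeed, $\eta$ is orthogonal to $W_-$ for $A(a)$, and $\xi$ is orthogonal to $W_+$ for $A(x)$. Since $A$ is affine and $\sigma(a+b)=a+b+c$,
\[
A(x)-A(a)=\tau\bigl[A(\sigma(a+b))-A(a+b)\bigr].
\]
By \eqref{eq:inv}, the right side vanishes on $(\eta,\xi)$. Hence $F(x)=F(a)$ at infinitely many points of the line, and so on the whole line.
\end{proof}

\section{Arbitrary groups in characteristic zero}\label{sec:zero}

\begin{proof}[Proof of Theorem \ref{thm:C}{\upshape(c)}]
Since $F$ is invariant, its least common denominator satisfies $gq\in\FF^\times q$ for all $g$. If $G\neq G_+$, then $F=\Tr_{G_+}^G(F/2)$. By Lemma \ref{lem:transfer}, it suffices to treat $G=G_+$ and to obtain the exponent $k$.

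Let $T=\FF\langle z\rangle$ be the free associative algebra, and let $\pi:T\to\FF[z]$ be the natural map. The action of $G$ on $\Lambda$ extends to $T$. Symmetrization defines a linear section $s$ of $\pi$ with
\[
s(\ell_1\cdots\ell_r)=\frac1{r!}\sum_{\omega\in S_r}\ell_{\omega(1)}\cdots\ell_{\omega(r)}.
\]
This formula holds for all $\ell_i\in\Lambda$, by multilinearity and because factors equal to $1$ can be omitted on both sides. Hence $s$ commutes with $G$.

Choose $d\geq1$ bounding the degrees of $q$ and $qF$, and let $T_j$ be the span of the words of length at most $j$. Put
\[
D=\bigl(T_{d-1}\otimes(\Lambda/\FF)\bigr)\oplus\FF q,
\]
and let $\operatorname{pr}:D\to\FF q$ be the projection. Define an equivariant linear map $\mu:D\to\Lambda\otimes T_d$ by
\[
\mu(w\otimes\ell)=1\otimes w\ell-\ell\otimes w,\qquad\mu(q)=1\otimes s(q).
\]
The first expression vanishes for constant $\ell$, so $\mu$ is well defined. The elements $\mu(w\otimes z_i)$, for words $w$ of length less than $d$, together with the empty word, form a basis of $\FF[z]\otimes T_d$ over $\FF[z]$. Indeed, they are unitriangular with respect to the basis of words. Modulo the $\mu(w\otimes z_i)$, each word $w$ equals $\pi(w)$ times the empty word. So $\mu$ is a square pencil with determinant $\pm q$.

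Put $Y=V_-\otimes\FF q$, $W_+=D\otimes Y^*$ and $W_-=\Hom(T_d,Y)$, with the induced actions. For $u\in V_+$, define $P_u\in\Hom(Y,T_d)$ by $P_u(v\otimes q)=s(qF(u,v))$. The map $u\mapsto P_u$ is equivariant. Consequently
\[
A\bigl((u,\delta\otimes\phi),(v,\xi)\bigr)
=\operatorname{tr}(\xi\circ P_u)+\phi\bigl(\xi(\mu\delta)-v\otimes\operatorname{pr}\delta\bigr)
\]
defines a $G$-invariant pencil on $V\oplus W$. Its pivot block consists of $k$ copies of the matrix of $\mu$, up to transposition, so its determinant is $\pm q^k$.

The vector $Xv=(v,\xi)$ is determined by the equations $\xi(\mu\delta)=v\otimes\operatorname{pr}\delta$ for $\delta\in D$. Their solution is $\xi(w)=q^{-1}\pi(w)\,(v\otimes q)$. Therefore
\[
A(u,Xv)=q^{-1}\pi\bigl(P_u(v\otimes q)\bigr)=F(u,v).\qedhere
\]
\end{proof}

\section{Completing the proofs}\label{sec:completing}

\subsection{Theorems \ref{thm:A}, \ref{thm:B} and \ref{thm:C}}

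\begin{proof}[Proof of Theorem \ref{thm:B}]
Sufficiency in (a) and (b) was proved in Sec.\ \ref{sec:suff}. Necessity follows from Lemmas \ref{lem:X} and \ref{lem:necessary}. In (c), if $s+gs=1$, then $F=sF+g(sF)\in\cQ_g$. The other claim is Lemma \ref{lem:derivative}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Parts (a) and (b) are Theorem \ref{thm:B} for the trivial group.

For (c) and (d), take the standard pair for $G=\{1,g\}$, with $g$ odd and acting trivially on $R[z]$. Then $G_+=K=1$, so tameness holds. For any $G$-pair $W$, choose a basis of $W_+$ and use its image under $g$ as a basis of $W_-$. In these bases, invariant means symmetric, so a $G$-BR is the same as an SBR. The $\cO$-span of $\cT_g$ consists of the symmetric matrices with diagonal entries in $2\cO$. Thus Theorem \ref{thm:B}(c) reduces to \eqref{eq:hess}.

For (e), put $P=qF$ and consider the polynomial matrices
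\[
B=\left[\begin{array}{c|c}0&P\\\hline-I&qI\end{array}\right],
\qquad
B=\left[\begin{array}{c|cc}0&0&I\\\hline0&qP&-qI\\I&-qI&0\end{array}\right].
\]
In both cases $B/B_{22}=F$, and $\det B_{22}$ is $q^k$ and $\pm q^{2k}$, respectively. If $F$ satisfies the conditions in (c), the second matrix is symmetric. Its diagonal entries are $0$ and $q^2F_{ll}$, whose second derivatives lie in $2\cO\cap\FF[z]=2\FF[z]$.

Apply (a) or (c) to $B$ with the denominator $1$. This gives a pencil $A$, symmetric in the second case, with $B=A/A_{33}$ and $\det A_{33}\in\FF^\times$. Enlarge the pivot block to $A'$ by adding the rows and columns of $B_{22}$. The determinant and quotient formulas for Schur complements \cite{Zh} give $\det A'=\det A_{33}\det B_{22}$ and $A/A'=B/B_{22}=F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}{\upshape(a)} and {\upshape(b)}]
(a): Given a $G$-BR, take $q=\prod_{\gamma\in G}\gamma(\det A_{22})$. Necessity, including that of homogeneity, follows from Lemmas \ref{lem:X}, \ref{lem:necessary} and \ref{lem:derivative}.

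For sufficiency, let $\Gamma$ range over the subgroups of the image of $G$ in $\operatorname{Aut}(\FF[z])$. By Dedekind's lemma, there is a homogeneous polynomial $f_\Gamma$ with $h_\Gamma=\sum_{\gamma\in\Gamma}\gamma f_\Gamma\neq0$. Let $q$ be the product of all $G$-translates of $z_1$, of the $h_\Gamma$, and of the least common denominator of $F$. Then $f_\Gamma/h_\Gamma\in\cO$, and its $\Gamma$-translates add up to $1$. In particular, $G_+$ is tame on $\cO$.

Let $g$ be a transposing involution. If $g$ acts nontrivially on $\FF[z]$, the same observation provides $s\in\cO$ with $s+gs=1$. If $\operatorname{char}(\FF)\neq2$, take $s=1/2$. In the remaining case, (ii) expresses $\partial_i\partial_jF$ in an $\FF$-basis of $\cT_g$. The coefficients are $\FF$-linear combinations of the entries of $\partial_i\partial_jF$, so they lie in $\cO$. In all cases $F\in\cQ_g$ by Theorem \ref{thm:B}(c), and Theorem \ref{thm:B}(a) gives a $G$-BR. If $G$ preserves $\Lambda_1$ and $F$ is homogeneous of degree one, then $q$ is homogeneous of positive degree, and Theorem \ref{thm:B}(b) gives a $G$-hBR.

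(b): The first claim is Lemma \ref{lem:tame}. Let $f_1,\ldots,f_k$ be the coefficients of the $n$ monic polynomials $\prod_{\gamma\in G}(U-\gamma z_i)$ in an indeterminate $U$. They are $G$-invariant. On the standard pair, put
\[
F=\operatorname{diag}(f_1^2,\ldots,f_k^2).
\]
Then $F$ is invariant. Since $f_j^2=f_j\,g(f_j)$, it lies in $\cQ_g$ for every transposing involution $g$ and every choice of $q$. Theorem \ref{thm:B}, with the $q$ constructed in (a), shows that $F$ has a $G$-BR.

If $F$ were constant on a line, then so would be each $f_j$. Each coordinate $z_i$ would then be a root of a fixed monic polynomial along the line, which is impossible. By Lemma \ref{lem:line}, $\det A_{22}$ vanishes on $Z$ for every $G$-BR of $F$. Hence $F$ has no $q$-regular $G$-BR unless $q$ vanishes on $Z$.
\end{proof}

\subsection{Justifying Examples \ref{ex:Z}--\ref{ex:exp}}\label{sec:examples}

In Example \ref{ex:Z}, condition \eqref{eq:hess} says that $1\in2\cO$. This means that $2$ divides a power of $q$ in $\ZZ[z]$, and hence divides $q$.

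In Example \ref{ex:herm}, let $G=\{1,g\}$ with $g$ odd and $gx=\bar x$. Then $G_+=1$ is tame. As in the proof of Theorem \ref{thm:A}, a $G$-BR on the standard pair is a BR with $A=\bar A^T$. The diagonal entries of an element of $\cQ_g$ have the stated form. Conversely, the off-diagonal part of $F$ is $E+\bar E^T$, where $E$ is its strictly upper triangular part, and diagonal entries of the stated form give terms of \eqref{eq:Q}.

In Example \ref{ex:two}, each symmetry alone is covered by Theorem \ref{thm:C}(a). For the group generated by both, $K$ acts by conjugation with $J$. So $\cB^K=\FF I+\FF J$ consists of symmetric matrices, and $\cT_g=0$. As $\partial_1\partial_2F=J\neq0$, condition (ii) fails.

In Example \ref{ex:swap}, a $G$-BR exists by Theorem \ref{thm:C}(a). The wild locus is the line $z_1=z_2$, on which $z_1z_2$ is not constant. Now apply Lemma \ref{lem:line}.

For Example \ref{ex:exp}, suppose that $A$ realizes $(z_2/z_1)I_k$ and $\det A_{22}=uz_1^N$. Then $\det A=uz_2^kz_1^{N-k}$ is a polynomial, so $N\geq k$. Suppose also that $A$ is real symmetric. The signature of $A_{22}$ has constant values $s_\pm$ on the two half-spaces $\pm z_1>0$. Signatures add under Schur complementation \cite{Zh}. So, for fixed $z_2\neq0$, the signature of $A$ jumps across $z_1=0$ by
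\[
s_+-s_-+2k\operatorname{sgn}(z_2).
\]
For one sign of $z_2$ this has absolute value at least $2k$. Then $A$ has corank at least $k$ at $z_1=0$, so $\det A$ vanishes there to order at least $k$. Hence $N-k\geq k$.

Finally, a real $q$-regular hBR of $[z_1^3/q]$ has a pivot block $\sum_iz_iB_i$ of size $2N\geq2$ that is invertible at every real $z\neq0$. For each unit vector $x$, the vectors $x,B_n^{-1}B_1x,\ldots,B_n^{-1}B_{n-1}x$ are linearly independent. This gives $n-1$ independent tangent vector fields on $S^{2N-1}$. By Adams's theorem \cite{Ad}, if $2N$ is an odd multiple of $2^{4a+b}$ with $0\leq b\leq3$, then there are at most $8a+2^b-1$ such fields. Thus $n\leq8a+2^b\leq2\log_2(2N)+2$, which gives $N\geq2^{n/2-2}$.

\end{document}
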